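\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\title{Continuous Time Channels with Interference under Any Symmetric Delay Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivan, Mitzenmacher, Thaler and Yuen \cite{IMTY} introduced a channel in which $M$ bits are sent per unit of time, an adversary delays them, and the receiver counts simultaneous arrivals only up to $k$. They found the threshold between finite and infinite zero-error capacity when the adversary's maximum delay is bounded and when its average delay is bounded, and they asked about other limitations on the delays.

We answer this for every limitation given by a symmetric norm of the delays. For all $k$ and all integer budgets $D\ge1$, the optimal zero-error rate is within an absolute constant factor of $M\|h\|/D$, where $h$ is an explicit truncated logarithm and the norm is scaled so that $\|1\|=1$. For constant $k$, the threshold is $\Theta(M^{p/(p+1)})$ under a fixed $p$th moment, $p\ge 1$, and $\Theta(M\log\log M/\log M)$ under an exponential moment. The formula also shows how far the average-delay adversary of \cite{IMTY} can be restrained. At its threshold, and for every $k$, capping each delay at $O(M\log M)$ keeps the capacity finite, while a cap of $o(M\log M)$ makes it infinite.
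\end{abstract}

\section{Introduction}
We study how the capacity of a channel with interference depends on the way its adversary pays for delay. In the model of \cite{IMTY}, a unit of time is cut into $M$ slots that carry one bit each, and the receiver cannot tell $k$ coincident 1s from more than $k$. For constant $k$, the adversary needs a budget of order $M$ to force finite capacity if it pays for its largest delay, but only of order $\sqrt M$ if it pays for its average delay. These two results use different codes and different adversaries. They leave open what happens under a bound on the mean square delay, on an exponential moment, or on the average and the maximum together.

In this paper we treat all symmetric norms at once. The rate turns out to depend on the norm through its value on one explicit function. In one direction, we give a two-parameter family of adversaries that is optimal, up to constants, for every norm. In the other, we give codes that mix many block lengths, in proportions read off from a supporting hyperplane of the norm.

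\medskip
\noindent\textbf{Related Work.}
The model of time is due to Khanna and Sudan \cite{KS}, whose receiver sees exact sums. The closest work is \cite{IMTY}, which added interference and whose final section poses the question we take up. We build on several of its devices: encoding in the number of 1s (its Theorem 3.1), encoding in the position of the first 1 (its Theorem 5.1), and an adversary that distinguishes light from heavy blocks and saturates evenly spaced slots from a bank of withheld 1s (its Theorem 4.1). That bank is never emptied once it fills, so individual delays are unbounded. Ours drains geometrically, and the main task is to bound the information this leaks. As in \cite{KS,IMTY}, our codes are concatenated.

Without interference, Kova\v{c}evi\'c and Popovski \cite{KP} found the exact zero-error capacity under a maximum delay, which is sharper than our estimate in that case. Giles and Hajek \cite{GH} studied timing jammers limited in maximum delay, buffer size or average delay, also without interference. The idea of releasing quantized batches at regular times appears in their work. Replacing a symmetric norm by a supporting linear functional is a standard step, used for example in \cite{CS}. We know of no earlier capacity bounds for general norms of the delays.

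\section{Model and Summary of Results}
\noindent\textit{The Channel.}
We follow \cite{IMTY}. A message of duration $T$ is a word $x\in\{0,1\}^n$ with $n=MT$. The adversary sees $x$ and picks delays $\Delta:[n]\to\mathbb Z^{\ge0}$. The receiver gets
\[
Y_i=\min\Big\{k,\sum_{j:\,j+\Delta(j)=i}x_j\Big\},\qquad i\in[n],
\]
where $k\in\{1,2,\dots,\infty\}$. A slot with $Y_i=k$ is \emph{saturated}.

\medskip\noindent\textit{Symmetric Norms.}
Let $\mu$ be Lebesgue measure and $\chi_p$ the indicator of $[0,p)$. A \emph{symmetric norm} is a norm on the step functions on $[0,1)$ such that $\|\chi_1\|=1$, and $\|f\|\le\|g\|$ whenever $\mu\{|f|>y\}\le\mu\{|g|>y\}$ for all $y\ge0$. The $L^p$ norms and the normalized Orlicz and Lorentz norms are examples. We regard $\Delta$ as a function with $n$ steps of equal width. In the \emph{NORM-$k$ channel} with integer budget $D\ge1$, the adversary must keep $\|\Delta\|\le D$. The MAX-$k$ and AVG-$k$ channels of \cite{IMTY} are the cases $L^\infty$ and $L^1$.

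We need two standard facts.
\begin{itemize}
\item[(N1)] If $a$ is a positive integer and $\mu\{|f|>y\}\le a\,\mu\{|g|>y\}$ for all $y\ge0$, then $\|f\|\le a\|g\|$.
\item[(N2)] $\|f\|\ge\int|f|$.
\end{itemize}
For (N1), compress a copy of $|f|$ into each of $a$ equal subintervals. Each copy has norm at most $\|g\|$, and their sum is distributed as $|f|$. For (N2), average the cyclic shifts of $|f|$ if its steps have equal width, and otherwise approximate $|f|$ from below by such functions.

\medskip\noindent\textit{Rate and Capacity.}
Logarithms are binary. A codebook is \emph{valid} if no two of its words can produce the same $Y$. With $C_T$ a largest valid codebook of duration $T$, let $R(M)=\limsup_{T\to\infty}\frac1T\log|C_T|$, and let $r=R(M)/M$ be the rate per slot. The \emph{capacity} is $\limsup_{M\to\infty}R(M)$, where $k$, $D$ and the norm may depend on $M$. We call $D^*(M)$ the \emph{threshold} if the capacity is finite exactly when $D=\Omega(D^*)$.

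\subsection{Summary of Results}
Define
\begin{equation}\label{eq:def}
\kappa=\frac{\min\{k,D\}}{D},\qquad \psi=\|\chi_\kappa\|,\qquad
\Lambda=\Big\lceil\log\frac{2\kappa D}{\psi}\Big\rceil,\qquad
h=\sum_{j=0}^{\Lambda-1}\chi_{\kappa2^{-j}} .
\end{equation}
Thus $h(x)$ is $\lceil\log(\kappa/x)\rceil$, truncated to lie between $0$ and $\Lambda$. Note that $1/D\le\kappa\le\psi\le1$, that $\Lambda\ge1$, and that $\|h\|\ge\psi$.

Our main result, Theorem \ref{thm:main}, is that $r=\Theta(\|h\|/D)$ with absolute constants. Section \ref{sec:ex} derives the following special cases, where $k^*=\min\{k,M\}$ and $p,\alpha\ge1$ are fixed. The first row, and the second with $p=1$, recover the thresholds of \cite{IMTY}.
\begin{center}
\renewcommand{\arraystretch}{2}
\begin{tabular}{lll}
\hline
Limitation & Order of $r$ & Threshold\\ \hline
$\max_i\Delta(i)\le D$ & $\log(2\kappa D)/D$ & $M\log 2k^*$\\
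$\frac1n\sum_i\Delta(i)^p\le D^p$ & $\kappa^{1/p}/D$ & $(k^*M^p)^{1/(p+1)}$\\
$\frac1n\sum_i2^{(\Delta(i)/D)^\alpha}\le2$ & $\dfrac{\log(2\kappa D\log2D)}{D(\log2D)^{1/\alpha}}$ & $\dfrac{M\log(2k^*\log2M)}{(\log2M)^{1/\alpha}}$\\[2mm] \hline
\end{tabular}
\end{center}
Section \ref{sec:ex} also treats simultaneous bounds on the average and the maximum. In Section \ref{sec:ext} we show that two norms that agree on all indicator functions can have different thresholds, and we extend the formula to an adversary that also flips bits.

\section{Norm-Bounded Delay Channel}
\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for every symmetric norm, every $k$ and $M$, and every integer $D\ge1$, the NORM-$k$ channel satisfies
\[
c\,\frac{M\|h\|}{D}\ \le\ R(M)\ \le\ C\,\frac{M\|h\|}{D}.
\]
In particular, its capacity is finite if and only if $M\|h\|=O(D)$.
\end{theorem}

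\subsection{Infinite Capacity Regime}\label{sec:lower}
We prove the lower bound first. The inner code stores $b$ bits in a block of $3L$ slots. To confuse two of its words, the adversary must either far exceed its average budget or move about $\kappa L8^{-b}$ symbols a distance $L$.

\begin{lemma}\label{lem:inner}
Let $b\ge1$ be an integer and $L\ge D$ a power of two with $\kappa L\ge2^{11}8^b$. There are $2^b$ words of length $3L$ with the following property. Suppose that inputs $x,x'$ carry two different such words in the same block, and that they give the same output under delays $\Delta,\Delta'$. Let $F$ be the number of 1s that have delay at least $L$ and are sent or delivered in the block, summed over the two transmissions. Then at least one of the following holds:
\[
\textup{(i)}\ \sum_{i\text{ in the block}}\big(\Delta(i)+\Delta'(i)\big)\ge2^8DL,
\qquad\qquad
\textup{(ii)}\ F\ge2^{-12}8^{-b}\kappa L .
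\]
\end{lemma}

\begin{proof}
Each word consists of $L$ zeros, a \emph{payload} of length $L$, and $L$ more zeros. The payloads are indexed by $0\le a<2^b$. Say $x$ carries index $a$ and $x'$ carries index $a'<a$.

\emph{Case 1: $L\ge2^{11}4^bD$.} Put $w=L/2^b$ and $d=2^{b+9}D$, so that $d\le w/4$. The payloads are $0^{L-aw}1^{aw}$. Let $I$ be the first $w$ slots of the run of 1s in $x$, and let $v=\sum_{i\in I}Y_i$. The word $x'$ is zero from the start of the block through the end of $I$. So every 1 of $x'$ delivered in $I$ has delay at least $L$, and $v\le F$.

Suppose (ii) fails. Then $F\le2^{-12}4^{-b}\kappa L=\kappa Dw/(8d)$. Consider the 1s of $x$ that are sent in $I$ and have delay less than $d$. At most $v$ of them land in unsaturated slots of $I$. At most $d$ land in each saturated slot of $I$, and there are at most $v/k$ such slots. At most $d$ land after $I$. Since $\kappa D\le\min\{k,d\}$, their number is at most
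\begin{equation}\label{eq:short}
v\Big(1+\frac dk\Big)+d\ \le\ \frac{2Fd}{\kappa D}+d\ \le\ \frac w2 .
\end{equation}
The other 1s of $I$ have total delay at least $wd/2=2^8DL$, which gives (i).

\emph{Case 2: $L<2^{11}4^bD$.} Now $\kappa D>2^{-11}4^{-b}\kappa L\ge2^b$. Put $u=\lfloor\kappa D/2^b\rfloor$, so that $u\ge\kappa D/2^{b+1}\ge2^{-12}8^{-b}\kappa L$. The payloads are $1^{au}0^{L-au}$, and $au\le\min\{k,D\}\le L$. Let $v$ be the sum of $Y$ over the last $2L$ slots of the block. A payload 1 that misses these slots has delay at least $L$, and so does any other 1 that lands in them. The payload has at most $k$ ones, so despite saturation $v$ is at least the number of them that land there. Hence $|v-au|+|v-a'u|\le F$. This gives $F\ge u$, and so (ii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
\emph{Scales and weights.} A \emph{scale} is a number $b\in\{1,2,4,\dots\}$ with $b\le\lceil\Lambda/3\rceil$. Put
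\[
p_b=\kappa16^{1-b},\qquad g=\sum_b b\,\chi_{p_b},\qquad\Gamma=\|g\|.
\]
We claim that $h\le8g$. Given $x\in[0,\kappa)$, let $b$ be the largest scale with $x<p_b$, so that $g(x)\ge b$. If $b$ is the largest of all scales, then $h(x)\le\Lambda\le6b$. Otherwise $x\ge\kappa2^{4-8b}$, and $h(x)\le8b$. Therefore $\Gamma\ge\|h\|/8$.

The map $(a_b)\mapsto\|\sum_b|a_b|\,b\chi_{p_b}\|/\Gamma$ is a norm on a finite-dimensional space, and it equals $1$ at the all-ones vector. By Hahn--Banach it dominates a linear functional $\sum_b\theta_ba_b$ with $\sum_b\theta_b=1$. Evaluating at vectors of signs shows that $\sum_b|\theta_b|\le1$, so every $\theta_b$ is nonnegative. Writing $\theta(S)=\sum_{b\in S}\theta_b$, we get
\begin{equation}\label{eq:dual}
\Big\|\sum_{b\in S}b\,\chi_{p_b}\Big\|\ \ge\ \Gamma\,\theta(S)\qquad\text{for every set $S$ of scales.}
\end{equation}
In particular $\theta_b\le b\psi/\Gamma$.

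Let $\ell$ be the integer power of two in $[2^{40}D/\Gamma,\,2^{41}D/\Gamma)$, and let $L_b=b\ell$. Discard the scales with $L_b<2^{15}D/\psi$. They satisfy $b<2^{-25}\Gamma/\psi$, so their total weight is at most $2^{-24}$. Also discard the scales with $\theta_b<2^{-b}/4$, whose total weight is at most $1/4$. The remaining scales have weight at least $1/2$. Each of them satisfies the hypotheses of Lemma \ref{lem:inner} with $L=L_b$, because $L_b\ge D$ and
\[
8^b\le2^{\Lambda+2}\le16\kappa D/\psi\le2^{-11}\kappa L_b .
\]

\emph{The code.} For each remaining scale $b$, reserve $\lfloor\theta_bn/(3L_b)\rfloor$ blocks of length $3L_b$, all disjoint, each storing $b$ bits by Lemma \ref{lem:inner}. Set the other slots to $0$. Every block spends $3\ell$ slots per stored bit, and for large $n$ the number of stored bits is $N\ge n/(7\ell)$. Restrict the stored string to a binary code with distance at least $N/4$ and at least $2^{N/6}$ words, which exists by the Gilbert--Varshamov bound. The rate per slot is at least $1/(42\ell)=\Omega(\|h\|/D)$.

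\emph{Validity.} Suppose two codewords give the same output under $\Delta$ and $\Delta'$, both of norm at most $D$. The blocks where they differ have total length at least $3\ell N/4>n/10$. By (N2), $\sum_i(\Delta(i)+\Delta'(i))\le2nD$, so those satisfying (i) have total length at most $6n/2^8<n/40$. Hence those satisfying (ii) have total length at least $n/20$.

Let $\alpha_bn$ be the total length of the latter blocks at scale $b$, and let $S_0$ be the set of remaining scales with $\alpha_b\ge\theta_b/40$. Since $\alpha_b\le\theta_b$, we have $\theta(S_0)\ge\frac1{20}-\frac1{40}=\frac1{40}$. Fix $b\in S_0$ and add up (ii) over these blocks. Each symbol of each transmission is counted at most twice. So under one of $\Delta,\Delta'$, the fraction of slots with delay at least $L_b$ is at least
\[
\frac14\cdot\frac{\alpha_b}{3}\cdot2^{-12}8^{-b}\kappa\ \ge\ \frac{\kappa16^{-b}}{1920\cdot2^{12}}\ \ge\ 2^{-27}p_b .
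\]
One of the two, say $\Delta$, has this property on a set $S\subseteq S_0$ with $\theta(S)\ge1/80$.

Let $f=\max_{b\in S}L_b\chi_{p_b}$. Then $\mu\{f>y\}\le2^{27}\mu\{\Delta>y\}$ for all $y\ge 0$. The $L_b$ are distinct powers of two, so $\sum_{b\in S}L_b\chi_{p_b}\le2f$. By \eqref{eq:dual} and (N1),
\begin{equation}\label{eq:contra}
2^{33}D\ <\ \frac{\ell\,\Gamma}{80}\ \le\ \Big\|\sum_{b\in S}L_b\chi_{p_b}\Big\|\ \le\ 2\|f\|\ \le\ 2^{28}D,
\end{equation}
a contradiction.
\end{proof}

\subsection{Finite Capacity Regime}\label{sec:upper}
We may assume that $k$ is finite, since $k=\infty$ acts like $k=n$ and all our estimates are uniform in $k$. The adversary has two positive integer parameters, $s$ and $L=ms$, where $m$ is an integer. It extends the input by 0s and cuts it into blocks of length $L$. Slots $s,2s,\dots,ms$ of a block are its \emph{teeth}, numbered $1,\dots,m$. Put
\[
K=km,\qquad B=\min\{2K,4L\}.
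\]
For $0\le z\le K$, let $P(z)$ be the block obtained by filling the teeth from the right with $z$ symbols, $k$ to a tooth. That is, tooth $i$ has value $\min\{k,\max\{0,z-k(m-i)\}\}$, and all other slots are $0$. Every received block will be some $P(z)$.

The adversary gives each 0 delay zero and keeps a first-in first-out \emph{bank} of 1s, initially empty. Suppose that the bank holds $Q<2K$ symbols at the start of a block containing $A$ ones. The \emph{level} of the bank is $e=\lfloor\log(Q+1)\rfloor$.
\begin{enumerate}
\item If $Q+A<2K$, the block is \emph{light}. The adversary banks all $A$ new symbols, and withdraws $z=\lfloor2^{e-1}\rfloor$ symbols to form $P(z)$. This is possible because $z\le\min\{Q,K\}$.
\item If $Q+A\ge2K$, the block is \emph{heavy}. The adversary banks the first $2K-Q$ new symbols. Let $i^*$ be the first tooth at or after the last of them, and put
\[
z_0=k(m-i^*+1),\qquad z=\min\big\{K,\ 2^e\lceil z_0/2^e\rceil\big\}.
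\]
It withdraws $z$ symbols to form $P(z)$, and $K-z$ more that it delivers at the last tooth. Each unbanked 1 goes to the first tooth at or after it.
\end{enumerate}
In a heavy block the teeth before $i^*$ need $z-z_0\le2^e-1\le Q$ symbols, and these are available from the start. From tooth $i^*$ on, all $2K$ banked symbols have been sent. Teeth $i^*,\dots,m$ are saturated in $P(z)$, so the additional deliveries do not change the output. The block ends with exactly $K$ symbols in the bank. In both cases, then, the bank stays below $2K$.

The rounding in a heavy block hides the moment at which a burst of 1s begins. A small bank hides it poorly, but the bank becomes small only after many light blocks, and these reveal little. The next lemma makes this precise.

\begin{lemma}\label{lem:adv}
\textup{(a)} The adversary produces at most $2^{4\lceil n/L\rceil}(4L+1)^2$ different outputs.

\textup{(b)} At most $B$ symbols are banked in any block. For all $t$ and all $j\ge0$, at most $B(3/4)^j$ of the symbols in the bank at the end of block $t$ are still there at the end of block $t+j$.
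\end{lemma}

\begin{proof}
Every block withdraws at least $Q/4$ symbols: a light block because $Q\le2^{e+1}-2$, and a heavy block because $K>Q/2$. At most $\min\{2K,L\}$ symbols enter the bank in a block. By induction $Q\le4L$, and so $Q\le B$. The survivors from block $t$ are the oldest symbols in the bank, so each later block removes at least a quarter of them. This proves (b).

For (a), let $e'$ be the level at the end of a block and put $u=e'-e+1$. We claim that $u\ge0$. This is clear if $e=0$. In a light block with $e\ge1$, it follows from $Q-z+1\ge2^{e-1}$. In a heavy block it follows from $Q+1\le2K$. In a heavy block we also have $K<2^{e'+1}$, so $\lceil z_0/2^e\rceil\in\{1,\dots,2^u\}$.

Given $e$, we can therefore describe $e'$ and the received block by a prefix-free string of at most $2u+2$ bits. We use one bit for light or heavy, $u+1$ bits for $u$ in unary, and $u$ bits for $\lceil z_0/2^e\rceil$ if the block is heavy. Over the first $\lceil n/L\rceil$ blocks, the values of $u$ telescope to at most $\lceil n/L\rceil+\log(4L+1)$. The whole description has at most $4\lceil n/L\rceil+2\log(4L+1)$ bits.
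\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $\varepsilon=2^{-13}$. Since $r\le1$, we may assume that $\|h\|/D<\varepsilon$. As $\|h\|\ge1/D$, this forces $D\ge4$. Let $L$ be the largest power of two not exceeding $\varepsilon D/\|h\|$, and let $s$ be the largest power of two not exceeding $\min\{L,D/4\}$. If the adversary respects its budget for large $n$, then Lemma \ref{lem:adv}(a) gives $r\le4/L=O(\|h\|/D)$.

Let $\Delta_0$ equal $\Delta$ on banked symbols and $0$ elsewhere. Then $\|\Delta\|\le s+\|\Delta_0\|$. Put $\rho=D/s\ge4$, and note that $B\le2\rho\kappa L$. A symbol with delay above $3jL$ is delivered at least $3j$ blocks after its own. By Lemma \ref{lem:adv}(b), each block sends at most $B(3/4)^{3j-1}\le\frac43B2^{-j}$ banked symbols that are delivered this late. So for $n\ge2L$ and all integers $j\ge0$,
\begin{equation}\label{eq:tail}
\mu\{\Delta_0>3jL\}\le4\rho\kappa2^{-j},\qquad\text{and}\qquad
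\mu\{\Delta_0>3jL\}=0\ \text{ if }2^j\ge3\rho\kappa L .
\end{equation}
For comparison, $\mu\{h>j\}$ is $\kappa2^{-j}$ for $j<\Lambda$ and $0$ for $j\ge\Lambda$. Since $h$ takes integer values, it suffices to compare tails at integer $j$.

If $\rho\le256$, then $3\rho\kappa L\le768\varepsilon\kappa D/\psi\le2^\Lambda$. Hence $\mu\{\Delta_0>3jL\}\le1024\,\mu\{h>j\}$ for all $j$, and (N1) gives
\[
\|\Delta\|\le s+3072L\|h\|\le D/4+3072\varepsilon D<D .
\]

If $\rho>256$, then $s=L$, and $3\rho\kappa L=3\kappa D\le2^{\Lambda+1}$. With $q=\lceil\log4\rho\rceil$, we get $\mu\{\Delta_0>3(j+q)L\}\le\mu\{h>j\}$ for all $j$. Therefore
\[
\|\Delta\|\le L+3qL+3L\|h\|\le\frac{10+3\log\rho}{\rho}\,D+3\varepsilon D<D .\qedhere
\]
\end{proof}

\section{Moment-Bounded and Capped Delay Channels}\label{sec:ex}
We now evaluate $\|h\|$ for several limitations.

\begin{theorem}\label{thm:ex}
Let $D\ge1$ be an integer and $\kappa=\min\{k,D\}/D$.
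\begin{enumerate}
\item[\textup{(a)}] Under $\|\Delta\|_p\le D$ with $1\le p\le\infty$, and with constants independent of $p$,
\[
r=\Theta\Big(\frac{\kappa^{1/p}}{D}\,\min\Big\{p,\ \log(2\kappa D)+\frac1p\log\frac1\kappa\Big\}\Big).
\]
\item[\textup{(b)}] Under $\frac1n\sum_i2^{(\Delta(i)/D)^\alpha}\le2$ with $\alpha\ge1$ fixed,
$\displaystyle r=\Theta\Big(\frac{\log(2\kappa D\log2D)}{D(\log2D)^{1/\alpha}}\Big)$.
\item[\textup{(c)}] If the average delay is at most $D$ and every delay is at most $D'\ge D$, then
$\displaystyle r=\Theta\Big(\frac\kappa D+\frac{\log(2\kappa D')}{D'}\Big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $\psi=\kappa^{1/p}$, so $\Lambda$ is the second term of the minimum, rounded up. For $p=\infty$ we have $\|h\|=\Lambda$. Let $p$ be finite. At a uniform point of $[0,\kappa)$, $h$ is distributed as $\min\{G,\Lambda\}$, where $\Pr[G>j]=2^{-j}$. Since $(\mathbb E\,G^p)^{1/p}=O(p)$, we get $\|h\|=O(\kappa^{1/p}\min\{p,\Lambda\})$. Conversely, taking $j=\min\{\lceil p\rceil,\Lambda\}$ gives $\|h\|\ge j(\kappa2^{1-j})^{1/p}\ge j\kappa^{1/p}/2$.

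(b) The limitation says that $\|\Delta\|\le D$ for the Orlicz norm $\|f\|=\inf\{a>0:\int2^{(|f|/a)^\alpha}\le2\}$, which has $\|\chi_p\|=(\log(1+1/p))^{-1/\alpha}$. Put $\lambda=\log(2/\kappa)$. Then $\Lambda=\Theta(\log(2\kappa D\lambda))$. As $\lambda+\log(\kappa D)=\log2D$, one of these two summands is at least $\frac12\log2D$. In either case
\[
\Lambda=\Theta(\log(2\kappa D\log2D)),\qquad\lambda+\Lambda=\Theta(\log2D).
\]
It remains to show that $\|h\|=\Theta(\beta)$, where $\beta=\Lambda(\lambda+\Lambda)^{-1/\alpha}$. The lower bound follows from $h\ge\Lambda\chi_{\kappa2^{1-\Lambda}}$. For the upper bound, $y(\lambda+y)^{-1/\alpha}$ increases with $y$, and $\lambda+h(x)\le\log(4/x)$ on $(0,\kappa)$. Hence $h(x)\le\beta(\log(4/x))^{1/\alpha}$. Since $\int_0^1(4/x)^{1/4}dx<2$, we get $\|h\|\le4^{1/\alpha}\beta$.

(c) Use the norm $\max\{\|f\|_1,(D/D')\|f\|_\infty\}$. Then $\psi=\max\{\kappa,D/D'\}$ and $\Lambda=\lceil\log(2\min\{D,\kappa D'\})\rceil$. Since $\kappa\le\|h\|_1\le2\kappa$, we get $r=\Theta(\kappa/D+\Lambda/D')$. If $\kappa D'>D$, replacing the minimum by $\kappa D'$ adds $\log(\kappa D'/D)/D'\le\kappa/D$, which does not change the order.
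\end{proof}

The thresholds in the table come from solving $Mr=O(1)$. For fixed finite $p$, $r=\Theta(\min\{k^{1/p}D^{-1-1/p},D^{-1}\})$, which gives the second row. In the other two rows, the order of $Dr$ is the same for all $D\in[\sqrt M,M^2]$, and $r$ is nonincreasing in $D$. So the threshold is $M$ times the value of $Dr$ at $D=M$.

\begin{corollary}\label{cor:cap}
Let $k=k(M)$ be arbitrary. Let the average delay be at most $D=\Theta(\sqrt{M\min\{k,M\}})$, and let every delay be at most $D'\ge D$. Then the capacity is finite if and only if $D'=\Omega(M\log M)$.
\end{corollary}

\begin{proof}
Here $\kappa=\Theta(\sqrt{k^*/M})$ and $\kappa/D=\Theta(1/M)$. By Theorem \ref{thm:ex}(c), the capacity is finite exactly when $D'=\Omega(M\log(2\kappa D'))$. Since $\kappa D'\ge1$, this condition forces $D'=\Omega(M)$. Then $\kappa D'=\Omega(\sqrt M)$, and so $D'=\Omega(M\log M)$. The converse holds because $\kappa\le1$.
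\end{proof}

A cap below $D$ only weakens the adversary further. For constant $k$, a cap of order $M$ suffices when the average is unrestricted. So bringing the average down to order $\sqrt M$ requires some delays to become longer, by a factor of order $\log M$.

\section{Extensions and Alternative Models}\label{sec:ext}
\subsection{The Mixture of Delay Lengths Matters}
One might expect the rate to be determined by how far the adversary can move each given fraction of the symbols, that is, by the numbers $\|\chi_p\|$. This is false, and it is the reason for mixing block lengths in Section \ref{sec:lower}.

\begin{theorem}
There are two symmetric norms that agree on all indicator functions and whose thresholds for $k=\infty$ are $M$ and $M\log\log M$.
\end{theorem}

\begin{proof}
Let $\varphi(p)=1/\log(1+1/p)$ and $\varphi(0)=0$. The norm of Theorem \ref{thm:ex}(b) with $\alpha=1$ has $\|\chi_p\|=\varphi(p)$, and for $k=\infty$ it gives $r=\Theta(1/D)$. The function $\varphi$ is a multiple of the logarithmic mean of $p$ and $p+1$, so it is increasing and concave. For any such function, $\|f\|=\int_0^\infty\varphi(\mu\{|f|>y\})\,dy$ is a norm, the Lorentz norm \cite[Chapter 2]{BS}. It too has $\|\chi_p\|=\varphi(p)$. With $\kappa=1$ and $\Lambda=\lceil\log2D\rceil$, it gives $\|h\|=\sum_{j<\Lambda}1/\log(1+2^j)=\Theta(\log\log4D)$. Now apply Theorem \ref{thm:main}.
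\end{proof}

\subsection{Adding Noise}
Theorem 5.2 of \cite{IMTY} treats bit flips for $k=1$ under a maximum delay. We allow any $k$ and any symmetric norm. Unlike \cite{IMTY}, we count the flips over the whole message. Below a critical level, their only effect is to truncate $h$ further.

\begin{theorem}
Suppose the adversary of the NORM-$k$ channel may flip up to $\eta n$ bits before delaying. If $\eta\ge\kappa$, then $r=0$. If $0<\eta\le2^{-25}\kappa$, then, with absolute constants,
\[
r=\Theta(\|h_\eta\|/D),\qquad\text{where } h_\eta=\min\{h,\nu\}\text{ and }\nu=\lceil\log(\kappa/\eta)\rceil .
\]
\end{theorem}

\begin{proof}
If $\eta\ge\kappa$, the adversary raises the number of 1s in each complete block of $D$ slots to at least $\kappa D$, and delivers them all in the block's last slot. This fixes the output on all complete blocks. Assume from now on that $\eta\le2^{-25}\kappa$.

\medskip\noindent\textbf{Infinite capacity regime.}
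Lemma \ref{lem:inner} stays true if $F$ also counts the flips made in the block in either transmission. In Case 1, every 1 of the second transmission that lands in $I$ was delayed by at least $L$ or created by a flip in the block. If $v_0$ bits of $x$ are flipped in $I$, then $v+v_0\le F$, so \eqref{eq:short} holds with $v_0$ added on the left. In Case 2, each flip moves the bounds on $v$ by at most one.

Run the construction of Section \ref{sec:lower} with $\Lambda'=\min\{\Lambda,\lfloor\log(\kappa/\eta)\rfloor-24\}\ge1$ in place of $\Lambda$. Its rate is $\Omega(\|\min\{h,\Lambda'\}\|/D)$, and $h_\eta\le26\min\{h,\Lambda'\}$. Every scale now has $8^b\le2^{-22}\kappa/\eta$. So a block in which flips supply half of the bound (ii) contains at least $2^9\eta L_b$ flips, and such blocks have total length at most $6n/2^9<n/40$. Removing them, along with the blocks satisfying (i), still leaves length $n/20$. In the blocks that are left, long delays supply half of the bound (ii). Thus \eqref{eq:contra} holds with $2^{29}$ in place of $2^{28}$, which is again a contradiction.

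\medskip\noindent\textbf{Finite capacity regime.}
Choose $L$ and $s$ as in Section \ref{sec:upper}, using $h_\eta$ for $h$ and $\varepsilon=2^{-17}$. The estimates there remain valid because $\|h_\eta\|\ge\psi$. Put $q=\lceil\log4\rho\rceil$ and $J=q+\nu+1$. Call a banked symbol \emph{stale} if it is due for delivery at least $3J$ blocks after its own. The count that gave \eqref{eq:tail} shows that there are at most $4\rho\kappa2^{-J}n\le\eta n/2$ stale symbols. The adversary flips each of them to 0. If one was due at a slot of $[n]$ in block $t$, the adversary also flips a 0 of block $t-2$ to 1 and delivers it at that slot. The output is unchanged.

We check that block $t-2$ has enough 0s. Of the symbols banked by the end of block $t-3J$, at most $B(3/4)^{3J-2}\le B/32\le L/8$ remain at the end of block $t-2$. These include all stale symbols due in block $t$. If block $t-2$ had more than $L/2$ ones, it would end with at least $\min\{K,L/2\}\ge B/8$ symbols in the bank. Block $t-1$ would then withdraw at least $B/32$ symbols, oldest first, and no stale symbol would be due in block $t$. So whenever replacements are needed, at least $L/2$ zeros are available.

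Count the replacements in $\Delta_0$. Each has delay below $3L$, which is less than that of the symbol it replaces. So \eqref{eq:tail} still holds, and now also $\Delta_0\le3JL$. When $\rho\le256$ we have $J\le\nu+11$, and in all cases $J-q=\nu+1$. Hence both tail comparisons at the end of Section \ref{sec:upper} hold with $\min\{h,\nu+11\}\le12h_\eta$ in place of $h$. The smaller $\varepsilon$ absorbs the factor $12$. Thus $\|\Delta\|\le D$, and $r\le4/L=O(\|h_\eta\|/D)$.
\end{proof}

\section{Discussion}
Up to constant factors, one shape of delay distribution serves the adversary under every symmetric norm. All symbols may be delayed by a fraction of $D$, and about $\kappa n$ of them receive a further delay with a truncated geometric tail. The norm fixes only the time scale of this tail and the point where it is cut.

Several questions remain. Our constants are large, and we have not tried to reduce them. The codes rely on convexity, through (N2) and \eqref{eq:dual}, so limitations such as a $p$th moment with $p<1$ are not covered. Finally, our adversary reads a whole block before acting on it, and we do not know whether one without lookahead can match it for every norm against randomized codes.

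\end{document}
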